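# Exact kernel regression and a characterization of Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive definite (p.d.) kernel and a measure $\mu$ are admissible, in the sense of Jorgensen, Song and Tian, when the kernel sections define a closable operator $T$ from the reproducing kernel Hilbert space (RKHS) to $L^2(\mu)$. We ask for which kernels the feature $T^*(\alpha+TT^*)^{-1}\varphi$ minimizes the regularized risk over the whole RKHS, for every admissible $\mu$. Gaussian kernels have this property in every dimension. On the line, no other stationary kernel with decay $e^{-c|x|^p}$, $p>1$, has it, and the same holds for radial kernels on $\mathbb R^d$. Matérn kernels have it, so $p>1$ is sharp. For mixtures of $e^{-|x-y|}$ and $e^{-(x-y)^2/2}$, it fails precisely when the first weight lies strictly between $0$ and $0.039\ldots$

**Contents.** 1. Introduction. 2. Overview. 3. Gaussian kernels. 4. Kernels with fast decay. 5. Kernels with exponential tails. 6. A segment of p.d. kernels.

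## 1. Introduction

In [JST23], features are selected in two stages. Regression first assigns a feature to each p.d. kernel, and the kernel is then varied over a convex set. The operator $T$ used in the first stage is defined on finite kernel expansions and may be unbounded. An RKHS function can therefore be square integrable without belonging to the domain of the closure of $T$, and the regression formula cannot reach such a function. We call a kernel *exact* if this happens for no admissible measure. Our main result is that exactness singles out the Gaussians among stationary kernels with fast decay.

The closest earlier result is Yafaev's description of closed Hankel forms [Yaf16, Theorem 3.4], based on [Yaf15]. It says that polynomials are dense in $H^2\cap L^2(\mu)$ for every finite measure on $(-1,1)$, where $H^2$ is the Hardy space. This amounts to exactness of the kernel $(1-xy)^{-1}$. See [BS22] for another proof and [MLZ26] for Helson forms.

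For Gaussian kernels the Hardy space is replaced by the Fock space. There the corresponding density statement is false for measures on $\mathbb C$, by Belov and Borichev's solution of the Newman–Shapiro problem [BB17]. We prove that it is true for measures on $\mathbb R^d$, with no regularity assumption.

The converse uses measures that annihilate all translates of a function. In statistics these appear in the study of incomplete location families, and Mattner [Mat93] gives examples among Gaussian scale mixtures. We also need the measure to detect an RKHS function, and we must treat kernels whose Fourier transform has no complex zeros.

## 2. Overview

Throughout, $K$ is a continuous p.d. kernel on $\mathbb R^d$ with $K(x,x)>0$, its RKHS is $\mathscr H_K$, and $K_x=K(\cdot,x)$. Inner products are linear in the second variable. For $z,w\in\mathbb C^d$ we write $z\cdot w=\sum z_jw_j$ and $z^2=z\cdot z$.

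For a stationary kernel $K(x,y)=g(x-y)$ with $g\in L^1$, put $\hat g(\zeta)=\int g(x)e^{-i\zeta\cdot x}dx$. Recall that $\hat g\ge0$ is integrable, and that $\mathscr H_K$ consists of the inverse Fourier transforms of the functions $\hat f$ with
$$\|f\|_{\mathscr H_K}^2=(2\pi)^{-d}\int|\hat f|^2/\hat g<\infty\qquad(0/0=0).\tag{2.1}$$

Given a positive Borel measure $\mu$, define
$$S:\mathscr H_K\to L^2(\mu),\qquad Sf=f,\qquad \operatorname{dom}S=\Big\{f\in\mathscr H_K:\int|f|^2d\mu<\infty\Big\}.$$
This operator is closed, because convergence in $\mathscr H_K$ implies pointwise convergence. Hence $(K,\mu)$ is admissible in the sense of [JST23, Definition 2.3] if and only if every $K_x$ lies in $L^2(\mu)$. We follow that definition. (The condition in [JST23, Lemma 2.6] is stronger, since it forces boundedness.)

Let $T$ be the closure of the restriction of $S$ to $\operatorname{span}\{K_x\}$. For $\alpha>0$ and training data $\varphi\in L^2(\mu)$, set
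$$R(f)=\int|\varphi-f|^2d\mu+\alpha\|f\|_{\mathscr H_K}^2,\qquad f^{\varphi,K}=T^*(\alpha+TT^*)^{-1}\varphi.$$

**Question 2.1.** For which $K$ does $f^{\varphi,K}$ minimize $R$ over $\mathscr H_K$, for all admissible $\mu$ and all $\varphi$?

**Definition 2.2.** The kernel $K$ is *exact* if $T=S$ for every admissible $\mu$.

**Lemma 2.3.** *For an admissible pair and $\alpha>0$, the following are equivalent:*

(i) *$T=S$.*

(ii) *For every $\varphi$, the feature $f^{\varphi,K}$ minimizes $R$ over $\mathscr H_K$.*

(iii) *For every $\varphi$, the infimum of $R$ over $\operatorname{span}\{K_x\}$ equals its minimum over $\mathscr H_K$.*

*Proof.* The feature $f^{\varphi,K}$ minimizes $R$ over $\operatorname{dom}T$ [JST23, Corollary 4.2], and the span is a core for $T$. So (i) implies (ii), which is equivalent to (iii).

Give $\operatorname{dom}S$ the inner product $[h,f]=\alpha\langle h,f\rangle+\langle Sh,Sf\rangle$. If $T\ne S$, choose $h\neq0$ orthogonal to $\operatorname{dom}T$ for this product. Then $Sh\ne0$, since $\operatorname{dom}T$ is dense in $\mathscr H_K$. For $\varphi=Sh$, the minimizer $f$ satisfies $[h,f]=\langle Sh,\varphi\rangle\ne0$. Thus $f\notin\operatorname{dom}T$. ∎

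**Remark 2.4.** Exactness is preserved by invertible linear changes of variable. It is also preserved on replacing $K$ by $w(x)K(x,y)\overline{w(y)}$, with $w$ continuous and zero-free: replace $\mu$ by $|w|^{-2}\mu$.

Our answer to Question 2.1 is the following theorem, proved in Sections 3 and 4.

**Theorem 2.5.** *Let $K(x,y)=g(x-y)$, where $|g(x)|\le Ce^{-c|x|^p}$ with $c>0$ and $p>1$. If $d\ge2$, assume also that $g$ is radial or that $p>4/3$. Then $K$ is exact if and only if*
$$g(x)=g(0)\,e^{ib\cdot x-x\cdot Px/2}\tag{2.2}$$
*for some $b\in\mathbb R^d$ and some real positive definite matrix $P$.*

*In every other case there are an admissible $\mu$ and $\varphi\in L^2(\mu)$ such that, for all $\alpha>0$, we have $f^{\varphi,K}=0$ while the minimizer of $R$ is nonzero.*

We shall use two tests. The first is the Fubini-type reformulation used in [Yaf16, Section 3.1]. Complex Radon measures are only assumed locally finite, and $L^1(\sigma)$ means $L^1(|\sigma|)$.

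**Lemma 2.6.** (i) *Call a bounded linear functional $\Lambda$ on $\mathscr H_K$ and a complex Radon measure $\sigma$ a matching pair if $K_x\in L^1(\sigma)$ and $\Lambda(K_x)=\int K_x\,d\sigma$ for all $x$. If every matching pair satisfies $\Lambda(f)=\int f\,d\sigma$ on $\mathscr H_K\cap L^1(\sigma)$, then $K$ is exact.*

(ii) *Let $K$ be stationary, and put $\omega_k=\sup_{|x|\le k}|K_x|$. Suppose that a complex Radon measure $\sigma$ satisfies $\omega_k\in L^1(\sigma)$ for all $k$, and*
$$\int K_x\,d\sigma=0\ \text{ for all }x,\qquad \int f\,d\sigma\ne0\ \text{ for some }f\in\mathscr H_K\cap L^1(\sigma).$$
*Then $K$ is not exact, and the last assertion of Theorem 2.5 holds for $K$.*

*Proof.* (i) Let $h\in\operatorname{dom}S$ satisfy $[h,K_x]=0$ for all $x$. Admissible measures are locally finite, so $\Lambda=\alpha\langle h,\cdot\rangle$ and $\sigma=-\bar h\mu$ form a matching pair. Testing on $h$ gives $[h,h]=0$.

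(ii) Choose $0<\epsilon_k\le2^{-k}$ so that the positive continuous function $\omega=|f|+\sum\epsilon_k\omega_k$ lies in $L^1(\sigma)$. Put
$$d\mu=\frac{d|\sigma|}{\omega},\qquad \bar\varphi=\omega\,\frac{d\sigma}{d|\sigma|}.$$
The functions $K_x$, $f$ and $\varphi$ are bounded by multiples of $\omega$, so they lie in $L^2(\mu)$. Since $\bar\varphi\mu=\sigma$, we have $T^*\varphi=0$ and hence $f^{\varphi,K}=0$. But $\langle\varphi,Sf\rangle\neq0$, so $0$ does not minimize $R$. ∎

## 3. Gaussian kernels

For $c>0$, let $\mathscr F_c$ be the Fock space of entire functions on $\mathbb C^d$ with squared norm $(c/\pi)^d\int|F|^2e^{-c|z|^2}$. The monomials $z^\beta$ form an orthogonal basis, with squared norms $\beta!/c^{|\beta|}$. The space $\mathscr F=\mathscr F_1$ has reproducing kernel $e^{z\cdot\bar w}$. Its restriction to $\mathbb R^d$ is the RKHS of $e^{x\cdot y}$, which is a rescaled Gaussian kernel.

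**Theorem 3.1.** *Let $\Lambda$ be a bounded linear functional on $\mathscr F$, and let $\sigma$ be a finite complex measure on $\mathbb R^d$. Suppose that*
$$\Lambda(e^{it\cdot z})=\int e^{it\cdot x}\,d\sigma(x),\qquad t\in\mathbb R^d.\tag{3.1}$$
*Then $\Lambda(F)=\int F\,d\sigma$ for every $F\in\mathscr F\cap L^1(\sigma)$.*

Neither obvious regularization of $F$ is available. Dilation need not preserve $L^1(\sigma)$, and multiplication by $e^{-az^2/2}$ does not preserve $\mathscr F$. We show that the measures $e^{-a|x|^2/2}\sigma$ nevertheless define functionals on $\mathscr F$ that stay bounded as $a\downarrow0$.

For $u,v\in\mathbb C$, put $a=-(u+v)/2$, $c=(u-v)/2$, and
$$B_{u,v}(z,w)=e^{\frac u4(z+w)^2+\frac v4(z-w)^2}=e^{-\frac a2(z^2+w^2)+c\,z\cdot w}.$$
Let $\mathbb D$ be the unit disk and $\mathbb H$ the open left half-plane. If $|u|,|v|\le r<1$, then $|B_{u,v}|\le e^{r(|z|^2+|w|^2)/2}$. Thus $B_{u,v}$ is a holomorphic function of $(u,v)\in\mathbb D^2$ with values in $\mathscr F\otimes\mathscr F$.

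The next lemma is a form of the contractivity of the oscillator semigroup [How88]. We include a proof.

**Lemma 3.2.** *For $(u,v)\in\mathbb D^2$, we have $|c|^d\,|(\Lambda\otimes\Lambda)(B_{u,v})|\le\|\Lambda\|^2$.*

*Proof.* By density we may assume that $\Lambda(F)=\sum_j\lambda_jF(w_j)$ is a finite sum. Then $c^d(\Lambda\otimes\Lambda)(B_{u,v})$ is entire in $(u,v)$. By the maximum principle it suffices to consider $|u|=|v|=1$ and $c\ne0$. In that case $|a|^2+|c|^2=1$ and $\bar ac=-a\bar c$. The Gaussian integral
$$\langle e^{-az^2/2+q\cdot z},e^{-az^2/2+p\cdot z}\rangle_{\mathscr F}=(1-|a|^2)^{-d/2}\exp\frac{p\cdot\bar q-\frac12\bar a p^2-\frac12a\bar q^2}{1-|a|^2},$$
with $p=cw$ and $q=cw'$, gives
$$\langle B_{u,v}(\cdot,w'),B_{u,v}(\cdot,w)\rangle_{\mathscr F}=|c|^{-d}e^{w\cdot\overline{w'}}.$$
Hence $\sum_j\lambda_jB_{u,v}(\cdot,w_j)$ has norm $|c|^{-d/2}\|\Lambda\|$. Apply $\Lambda$ and use $|c|\le1$. ∎

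**Lemma 3.3.** *Assume (3.1) with $\sigma$ real. For $a>0$, put $m_\beta(a)=\int x^\beta e^{-a|x|^2/2}d\sigma$. Then*
$$\sum_\beta\frac{c^{|\beta|}}{\beta!}\,m_\beta(a)^2<\infty,\qquad 0\le c<\sqrt{1+a^2}.\tag{3.2}$$
*For $c=1$ and $0<a\le1$, the sum is at most $8^d(\|\Lambda\|^2+\|\sigma\|^2)$, where $\|\sigma\|$ is the total variation.*

*Proof.* Define
$$N(u,v)=\begin{cases}(\Lambda\otimes\Lambda)(B_{u,v}),&(u,v)\in\mathbb D^2,\\[2pt] \iint B_{u,v}(x,y)\,d\sigma(x)\,d\sigma(y),&(u,v)\in\mathbb H^2.\end{cases}$$
Both expressions are holomorphic, and the second is bounded by $\|\sigma\|^2$.

To see that they agree, let $u,v\in(-1,0)$. Then $B_{u,v}(z,w)=\mathbb E\,e^{i\xi\cdot z+i\eta\cdot w}$, where $(\xi,\eta)$ is a centered Gaussian vector whose covariance has eigenvalues $-u$ and $-v$. These are less than $1$, and the integrand has norm $e^{(|\xi|^2+|\eta|^2)/2}$. So the expectation converges in $\mathscr F\otimes\mathscr F$, and (3.1) gives agreement at $(u,v)$. The identity theorem gives agreement on $(\mathbb D\cap\mathbb H)^2$.

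Next we enlarge the domain of $N$. The tangent is injective on $|\operatorname{Re}\theta|<\pi/2$. It maps the strip $|\operatorname{Re}\theta|<\pi/4$ onto $\mathbb D$, and the strip $-\pi/2<\operatorname{Re}\theta<0$ onto $\mathbb H$. In the coordinates $u=\tan\theta_1$, $v=\tan\theta_2$, the domain $\mathbb D^2\cup\mathbb H^2$ is therefore the tube over the connected set
$$(-\pi/4,\pi/4)^2\cup(-\pi/2,0)^2.$$
The convex hull of this set is the hexagon
$$-\pi/2<\theta_1,\theta_2<\pi/4,\qquad|\theta_1-\theta_2|<\pi/2.$$

By Bochner's theorem [Hör90, Theorem 2.5.10], a holomorphic function $h$ on a connected tube extends to its convex hull. The extension takes no new values, as one sees by extending $1/(h-\lambda)$ for each omitted value $\lambda$. Thus $N$ extends to a domain $\Omega\subset(\mathbb D\cup\mathbb H)^2$. Since $\cos(\theta_1-\theta_2)=(1+uv)\cos\theta_1\cos\theta_2$, this domain contains every real point with
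$$u<1,\qquad v<1,\qquad uv>-1.\tag{3.3}$$

Put
$$\rho(u,v)=\frac1{2-u}-\frac1{2-v}=\frac{u-v}{(2-u)(2-v)}.$$
We have $|\rho|\le|u-v|$ on $\mathbb D^2$ and $|\rho|\le1$ on $\mathbb H^2$. By Lemma 3.2,
$$|\rho^dN|\le2^d(\|\Lambda\|^2+\|\sigma\|^2)\tag{3.4}$$
on $\mathbb D^2\cup\mathbb H^2$, and therefore on $\Omega$.

Fix $a>0$. For $0\le c<\sqrt{1+a^2}$, the point $(c-a,-c-a)$ satisfies (3.3). For $|c|<a$ it lies in $\mathbb H^2$, and expansion of $e^{c\,x\cdot y}$ shows that $N(c-a,-c-a)$ equals the series (3.2). This series has nonnegative coefficients. By Pringsheim's theorem, its radius of convergence, if finite, is a singular point. Hence the series converges to $N(c-a,-c-a)$ throughout $[0,\sqrt{1+a^2})$.

Finally, $\rho(1-a,-1-a)=2/((1+a)(3+a))\ge1/4$ for $a\le1$. The stated bound follows from (3.4). ∎

*Proof of Theorem 3.1.* Put $F^\#(z)=\overline{F(\bar z)}$. The functional $F\mapsto\overline{\Lambda(F^\#)}$ and the measure $\bar\sigma$ also satisfy (3.1). Taking linear combinations, we may assume that $\sigma$ is real.

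By Lemma 3.3, the rule $\Lambda_a(z^\beta)=m_\beta(a)$ defines a bounded functional on $\mathscr F_c$ for $1\le c<\sqrt{1+a^2}$. Its norm on $\mathscr F$ stays bounded as $a\downarrow0$.

Fix $a>0$ and $1<c<\sqrt{1+a^2}$, and let $\delta$ be real with $|\delta|<\min(a,c-1)$. Multiplication by $e^{-\delta z^2/2}$ is bounded from $\mathscr F$ to $\mathscr F_c$. The expansion of $e^{-\delta z^2/2}F$ in powers of $\delta$ converges in $\mathscr F_c$, by dominated convergence. If $F$ is a polynomial, it also converges in $L^1(e^{-a|x|^2/2}\sigma)$. Thus
$$\Lambda_{a+\delta}(F)=\Lambda_a(e^{-\delta z^2/2}F)=\sum_k\frac{(-\delta/2)^k}{k!}\Lambda_a\big((z^2)^kF\big),$$
first for polynomials and then, by density, for all $F\in\mathscr F$. So $a\mapsto\Lambda_a(F)$ is real analytic on $(0,\infty)$.

For $a>1$, the bound $|F(x)|\le\|F\|e^{|x|^2/2}$ and the density of polynomials give
$$\Lambda_a(F)=\int F(x)e^{-a|x|^2/2}\,d\sigma(x).\tag{3.5}$$
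If $F\in L^1(\sigma)$, the right side is holomorphic for $\operatorname{Re}a>0$. For such $F$, (3.5) therefore holds for all $a>0$.

In particular, $\Lambda_a(e^{it\cdot z})\to\Lambda(e^{it\cdot z})$ as $a\downarrow0$. These exponentials span a dense subspace of $\mathscr F$, and the $\Lambda_a$ stay bounded, so $\Lambda_a\to\Lambda$ weakly. Now let $a\downarrow0$ in (3.5). ∎

**Corollary 3.4.** *Every Gaussian kernel (2.2) is exact.*

*Proof.* By Remark 2.4 it suffices to treat $e^{x\cdot y}$. In a matching pair for this kernel, $\sigma$ has all exponential moments. Both sides of $\Lambda(e^{t\cdot z})=\int e^{t\cdot x}d\sigma$ are then entire in $t$, so (3.1) holds. Apply Theorem 3.1 and Lemma 2.6(i). ∎

**Corollary 3.5.** *Let $\nu$ be a finite positive measure on $\mathbb R^d$. The functions $e^{it\cdot z}$, $t\in\mathbb R^d$, span a dense subspace of $\mathscr F\cap L^2(\nu)$ for the sum of the two norms. If $\int e^{\epsilon|x|}d\nu<\infty$ for some $\epsilon>0$, the polynomials are dense as well.*

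*Proof.* Let $H$ be orthogonal to the family in question, for the sum of the two inner products. Put $\Lambda=\langle H,\cdot\rangle_{\mathscr F}$ and $\sigma=-\bar H\nu$. In the first case (3.1) is immediate. In the second, its two sides are real analytic and have the same Taylor series at $0$. Theorem 3.1 with $F=H$ gives $H=0$. ∎

**Remark 3.6.** It is essential that $\nu$ lives on $\mathbb R^d$. By [BB17, Theorem 1.2], both density statements fail for a measure on $\mathbb C$ with all exponential moments.

It is also essential to allow centers outside the support of $\mu$. Take $g=e^{-x^2/2}$, $\mu=\sum_{n\in\mathbb Z}e^{2|n|}\delta_n$ and $\varphi(n)=(-1)^ne^{n/2-2|n|}$. Since $\sum_{j\in\mathbb Z}(-1)^je^{-j(j-1)/2}=0$, we have $\varphi\perp K_m$ for every integer $m$. The best finite expansion centered at the data is thus $0$. But the minimizer is nonzero, because uniqueness for Laplace transforms shows that $\varphi$ is not orthogonal to every $K_x$.

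## 4. Kernels with fast decay

We now construct the measures required by Lemma 2.6(ii). It is classical that a complex zero of $\hat g$ gives exponential polynomials annihilating all translates of $g$. The first lemma shows that the RKHS always detects one of them.

**Lemma 4.1.** *Suppose that $|g(x)|\le Ce^{-\gamma|x|}$ and that $\hat g(\zeta)=0$ for some $\zeta\in\mathbb C^d$ with $|\operatorname{Im}\zeta|<\gamma$. Then Lemma 2.6(ii) applies.*

*Proof.* Let $n\ge1$ be the order of the zero. Choose $j$ and $\beta$ with $|\beta|=n-1$ and $\partial^\beta\partial_j\hat g(\zeta)\ne0$. Put $d\sigma=y^\beta e^{-i\zeta\cdot y}dy$. Each $\omega_k$ lies in $L^1(\sigma)$. The integral $\int g(y-x)\,d\sigma(y)$ is a combination of derivatives of $\hat g$ at $\zeta$ of order less than $n$, so it vanishes.

Let $\phi=e^{-|y|^2}$ and $f=\phi*(y_jg)$. Then $f\in L^1(\sigma)$ and $\hat f=i\hat\phi\,\partial_j\hat g$. Since $\hat g\ge0$ on $\mathbb R^d$, Taylor's formula gives Glaeser's inequality
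$$|\partial_j\hat g|^2\le2\|\partial_j^2\hat g\|_\infty\,\hat g.$$
Thus $f\in\mathscr H_K$ by (2.1). By Leibniz's rule,
$$\int f\,d\sigma=i^{n}\hat\phi(\zeta)\,\partial^\beta\partial_j\hat g(\zeta)\ne0.\qquad∎$$

**Example 4.2.** On $\mathbb R$, take
$$g(x)=e^{-x^2/2}\cos x,\qquad d\mu=e^{y^2/2+\pi y/2}dy,\qquad\varphi(y)=e^{-y^2/2}.$$
The pair is admissible, and $\hat g(\zeta)=\sqrt{2\pi}\,e^{-(\zeta^2+1)/2}\cosh\zeta$. By (2.1), the training function $\varphi\in L^2(\mu)$ itself belongs to $\mathscr H_K$. Yet $\hat g(i\pi/2)=0$, so $\varphi$ is orthogonal in $L^2(\mu)$ to every $K_x$. Hence
$$R(f^{\varphi,K})=\|\varphi\|^2_{L^2(\mu)}\ \text{ for all }\alpha,\qquad\text{while}\qquad\min R\le\alpha\|\varphi\|^2_{\mathscr H_K}.$$

This kernel is the average of the two Gaussians $e^{\pm ix-x^2/2}$. The selection criterion $\langle\varphi,TT^*(\alpha+TT^*)^{-1}\varphi\rangle$ of [JST23, Section 4] is positive at both and zero at their midpoint. So it is not concave on admissible kernels.

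By Remark 2.4, the same failure occurs for a probability measure. Take the kernel $e^{xy}\cos(x-y)$, the normal law $N(\pi/2,1)$, and $\varphi=1$.

Lemma 4.1 does not apply to $\hat g=e^{-\xi^4}$. For such kernels we use a contour integral, in the spirit of Tychonoff's null solutions of the heat equation.

**Lemma 4.3.** *Let $n\ge4$ be even and $Q(\zeta)=(\zeta^2)^{n/2}$. Suppose that $\hat g=e^\psi$, where $\psi+Q$ is a real polynomial of degree at most $n-2$. Then Lemma 2.6(ii) applies.*

*Proof.* Put $\theta=\pi/(2n-2)$ and $A=(\sin\theta)^{1-n}$. We claim that
$$-\operatorname{Re}w^n\le A(\operatorname{Im}w)^n\quad(w\in\mathbb C),\qquad\text{with equality if }\arg w=\pm\theta.\tag{4.1}$$
Indeed, $-\cos(nt)/\sin^nt$ tends to $-\infty$ at both ends of $(0,\pi)$, and its derivative is $n\cos((n-1)t)/\sin^{n+1}t$. At each critical point we have $|\cos nt|=\sin t\ge\sin\theta$. The maximum is therefore $A$, attained at $t=\theta$.

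For $\xi\in\mathbb R^d$ and $b\in\mathbb R$, choose $w\in\mathbb C$ with $w^2=(\xi+ibe_1)^2$. Then $2(\operatorname{Im}w)^2=|w^2|-\operatorname{Re}w^2\le2b^2$. So
$$-\operatorname{Re}Q(\xi+ibe_1)\le Ab^n.\tag{4.2}$$

For $0\le\epsilon<1/2$, define $f_\epsilon$ by $\hat f_\epsilon=e^{\psi+\epsilon Q}$. Then $f_0=g$, and $f_\epsilon\in\mathscr H_K$ by (2.1). Fix a large constant $L$. By (4.2) in the first case, and by the leading term in the second,
$$\operatorname{Re}(\psi+\epsilon Q)(\xi+ibe_1)\le\begin{cases}Ab^n+C(1+|b|)^{n-2},&|\xi|\le L(1+|b|),\\ -|\xi|^n/4,&|\xi|>L(1+|b|).\end{cases}$$
A shift of contour shows that $f_\epsilon(y)e^{by_1}$ is the inverse Fourier transform of $\hat f_\epsilon(\xi+ibe_1)$. Applying $(1-\Delta_\xi)^d$ to the latter only introduces a polynomial factor. Consequently
$$|f_\epsilon(y)|e^{by_1}\le C(1+|y|^2)^{-d}\exp\big(Ab^n+Cb^{n-2}\big).\tag{4.3}$$
The same bound holds with $\omega_k$ in place of $f_\epsilon$, with $C$ depending on $k$.

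Let $\Gamma$ be the oriented boundary of the sector $|\arg\zeta|\le\theta$, and put $\kappa=n-3/2$. Since $\kappa\theta<\pi/2$, we have $\operatorname{Re}\zeta^\kappa\ge c_0|\zeta|^\kappa$ in the sector, with $c_0>0$. Define
$$d\sigma=s(y_1)\,dy,\qquad s(t)=\int_\Gamma\exp\big(-i\zeta t-\psi(\zeta e_1)-\zeta^\kappa\big)\,d\zeta.$$
By the equality case of (4.1), the integrand has modulus at most
$$C\exp\big(bt-Ab^n+C|\zeta|^{n-2}-c_0|\zeta|^\kappa\big),\qquad b=\operatorname{Im}\zeta.$$
The term $-Ab^n$ cancels the term $Ab^n$ in (4.3), and $\kappa>n-2$. Hence $\omega_k$ and $f_\epsilon$ lie in $L^1(\sigma)$, and Fubini's theorem applies to their integrals. By Cauchy's theorem in the sector,
$$\int g(y-x)\,d\sigma(y)=\int_\Gamma e^{-i\zeta x_1-\zeta^\kappa}d\zeta=0.$$
On the other hand,
$$\int f_\epsilon\,d\sigma=I(\epsilon):=\int_\Gamma e^{\epsilon\zeta^n-\zeta^\kappa}d\zeta.$$
The function $I$ is holomorphic for $|\arg\epsilon|<\theta$. As $\epsilon\to+\infty$,
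$$\epsilon^{1/n}I(\epsilon)\to\int_\Gamma e^{\zeta^n}d\zeta=\pm2i\sin(\pi/n)\int_0^\infty e^{-r^n}dr\ne0,$$
where the rays have been rotated to $\arg\zeta=\pm\pi/n$. So $I$ cannot vanish identically on $(0,1/2)$. ∎

*Proof of Theorem 2.5.* Gaussians are exact by Corollary 3.4. Suppose that $g$ is not of the form (2.2). The function $\hat g$ is entire, with $|\hat g(\zeta)|\le Ce^{C|\zeta|^q}$ for $q=p/(p-1)$. If it has a zero, use Lemma 4.1.

Otherwise $\hat g=e^\psi$, with $\psi$ entire and real on $\mathbb R^d$. The Borel–Carathéodory inequality on complex lines through $0$ shows that $\psi$ is a polynomial of degree $n\le q$. Since $e^\psi$ is bounded and integrable on $\mathbb R^d$, the degree is even and positive. If $n=2$, then $g$ has the form (2.2). Thus $n\ge4$, which forces $p\le4/3$.

So either $d=1$ or $g$ is radial. If $d=1$, a translation of $\xi$ removes the term of degree $n-1$. If $g$ is radial, then $\psi$ is a polynomial in $\xi^2$. In both cases a dilation brings $\psi$ to the form in Lemma 4.3. These normalizations are among the transformations of Remark 2.4. ∎

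**Remark 4.4.** Two cases with zero-free $\hat g$ are not settled here. They are nonradial kernels with $d\ge2$ and $1<p\le4/3$, and kernels that decay faster than every exponential but satisfy no bound with $p>1$.

## 5. Kernels with exponential tails

At $p=1$ there are many exact kernels. For those considered here the RKHS is a Sobolev space, so cutoff functions are available.

**Lemma 5.1.** *Let $K$ be stationary, with $\mathscr H_K=H^s(\mathbb R^d)$ up to equivalence of norms and $s>d/2$. For a matching pair, put $\ell(f)=\Lambda(f)-\int f\,d\sigma$.*

(i) *If $\chi\in L^1(\mathbb R^d)$ and $|g|*|\chi|\in L^1(\sigma)$, then $\ell(g*\chi)=0$.*

(ii) *If $\ell$ vanishes on $C_c^\infty$, then it vanishes on $\mathscr H_K\cap L^1(\sigma)$.*

*Proof.* For (i), the integral $g*\chi=\int\chi(x)K_x\,dx$ converges in both $\mathscr H_K$ and $L^1(\sigma)$.

For (ii), mollifications of a compactly supported $f\in H^s$ converge in $H^s$ and uniformly, with supports in a fixed compact set. So $\ell(f)=0$. For general $f$, take $\eta\in C_c^\infty$ equal to $1$ near $0$. Then $\eta(\cdot/k)f\to f$ in both $H^s$ and $L^1(\sigma)$. ∎

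**Theorem 5.2.** *Every Matérn kernel, $\hat g=(1+|\xi|^2)^{-s}$ with $s>d/2$, is exact.*

*Proof.* Let $\phi\in C_c^\infty$ and $\chi=(1-\Delta)^s\phi$, so that $\phi=g*\chi$. By Lemmas 5.1 and 2.6(i), it suffices to show that $g*|\chi|\le Cg$.

Let $p_t$ be the heat kernel. Away from the origin, the convolution kernel of $(1-\Delta)^{-\lambda}$ is $\Gamma(\lambda)^{-1}\int_0^\infty t^{\lambda-1}e^{-t}p_t\,dt$. This holds for $\lambda>0$, and for all real $\lambda$ by analytic continuation. The asymptotics of the modified Bessel function give
$$w_\lambda(x):=\int_1^\infty t^{\lambda-1}e^{-t}p_t(x)\,dt\asymp(1+|x|)^{\lambda-(d+1)/2}e^{-|x|},$$
while the integral over $(0,1)$ is $O(e^{-|x|^2/8})$ at infinity. Hence $g\asymp w_s$ and $|\chi|\le Cw_{-s}$. By the semigroup property,
$$w_s*w_{-s}=\int_2^\infty\Big(\int_1^{t-1}(t-r)^{s-1}r^{-s-1}dr\Big)e^{-t}p_t\,dt.$$
Splitting at $r=t/2$ bounds the inner integral by $C(t^{s-1}+t^{-1})\le2Ct^{s-1}$. So $w_s*w_{-s}\le Cw_s$. ∎

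For kernels with the tails of $e^{-|x|}$, the zeros in Lemma 4.1 are the only obstruction.

**Theorem 5.3.** *Let $g(x)=e^{-|x|}+r(x)$ be p.d. on $\mathbb R$. Assume that $r\in C^2$ and $|r|+|r''|\le Ce^{-\gamma|x|}$ for some $\gamma>1$. Then $K$ is exact if and only if $\hat g$ has no zero in the strip $|\operatorname{Im}\zeta|<1$.*

*Proof.* Necessity is Lemma 4.1. For sufficiency, put $k=(r-r'')/2$, so that
$$\hat g(\zeta)=\frac{2(1+\hat k(\zeta))}{1+\zeta^2}.$$
The function $1+\hat k$ is holomorphic for $|\operatorname{Im}\zeta|<\gamma$ and tends to $1$ at infinity in closed substrips. By assumption it has no zero for $|\operatorname{Im}\zeta|<1$. In particular, $\mathscr H_K=H^1(\mathbb R)$.

Take a matching pair. Since $g\sim e^{-|x|}$ at infinity, we have $e^{-|x|}\in L^1(\sigma)$. Fix $\phi\in C_c^\infty$ and put $\tau(x)=\ell(\phi(\cdot-x))$. This function is continuous, and $\int|\tau(x)|e^{-|x|}dx<\infty$ by Fubini's theorem. Lemma 5.1(i) applies to all translates of $g*\frac12(\phi-\phi'')=\phi+k*\phi$. It yields
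$$(M\tau)(x):=\tau(x)+\int k(t)\tau(x+t)\,dt=0.$$

We solve this equation by the classical method of one-sided transforms [Tit48, Chapter XI]. Let $\tau_\pm$ be the restrictions of $\tau$ to the two half-lines, extended by zero. Put $w=M\tau_+=-M\tau_-$. The first expression for $x<0$, and the second for $x>0$, give $|w(x)|\le Ce^{-\gamma|x|}$. Thus
$$E(\zeta)=\frac{\hat w(\zeta)}{1+\hat k(-\zeta)}$$
is meromorphic for $|\operatorname{Im}\zeta|<\gamma$, with no pole for $|\operatorname{Im}\zeta|<1$.

We have $E=\hat\tau_+$ for $-\gamma<\operatorname{Im}\zeta<-1$, and $E=-\hat\tau_-$ for $1<\operatorname{Im}\zeta<\gamma$. These two transforms are bounded and holomorphic in the half-planes $\operatorname{Im}\zeta<-1$ and $\operatorname{Im}\zeta>1$, respectively. This excludes all remaining poles, including those on the lines $|\operatorname{Im}\zeta|=1$.

Hence $E$ extends to a bounded entire function tending to $0$ along the imaginary axis. By Liouville's theorem $E=0$, so $\tau=0$ and $\ell(\phi)=0$. Lemmas 5.1(ii) and 2.6(i) finish the proof. ∎

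## 6. A segment of p.d. kernels

The two kernels of [JST23, Example 6.3] are $e^{-|x-y|}$ and $e^{-(x-y)^2/2}$, and both are exact. We now determine which of their convex combinations are exact.

Let $a_*\approx3.6436$ be the positive solution of $a-\arctan(2/a)=\pi$. Define $t_*\approx0.0394$ by
$$\frac{t_*}{1-t_*}=\sqrt{\frac\pi2}\;a_*\sqrt{a_*^2+4}\;e^{(1-a_*^2)/2}.$$

**Theorem 6.1.** *For $0\le t\le1$, the kernel $te^{-|x-y|}+(1-t)e^{-(x-y)^2/2}$ is exact if and only if $t=0$ or $t\ge t_*$.*

*Proof.* Let $0<t<1$. By Theorem 5.3, exactness fails precisely when
$$h(\zeta):=(1+\zeta^2)e^{-\zeta^2/2}=-\sqrt{\frac2\pi}\,\frac t{1-t}$$
has a solution with $|\operatorname{Im}\zeta|<1$. We must show that the negative values of $h$ in this strip form the interval $(-|h(a_*+i)|,0)$.

By symmetry, consider $\zeta=a+ib$ with $a\ge0$ and $0\le b<1$. Write $h=e^{-U-iV}$, where
$$U+iV=\zeta^2/2-\log(1+\zeta^2),\qquad V=ab-\arg(1+\zeta^2).$$
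Here $0\le\arg(1+\zeta^2)<\pi/2$. So $h(\zeta)<0$ requires $V\ge\pi$, and hence $a>\pi$.

The derivative of $U+iV$ is $\zeta-(\zeta+i)^{-1}-(\zeta-i)^{-1}$. For $a\ge\pi$ and $0\le b\le1$, it follows that
$$U_a=V_b\ge a-\frac2a>0,\qquad V_a=-U_b=b+\frac{1+b}{a^2+(1+b)^2}-\frac{1-b}{a^2+(1-b)^2}\ge b.$$
The last inequality holds because $s/(a^2+s^2)$ increases on $[0,2]$.

If $h(a+ib)<0$ with $b<1$, then $V(a,1)>\pi=V(a_*,1)$, so $a>a_*$. Therefore $U(a,b)\ge U(a,1)>U(a_*,1)$, that is, $|h(a+ib)|<|h(a_*+i)|$.

Conversely, $V(a,0)=0$, so for each $a>a_*$ there is a unique $b(a)\in(0,1)$ with $V(a,b(a))=\pi$. It depends continuously on $a$. Along this curve $h$ is negative. It tends to $-|h(a_*+i)|$ as $a\downarrow a_*$, and to $0$ as $a\to\infty$. ∎

**Example 6.2.** Table 1 collects the answers to Question 2.1 for some standard kernels.

| Stationary kernel | Exact? | Reference |
|---|---|---|
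| Gaussian, any $d$ | yes | Corollary 3.4 |
| Matérn, any $d$ | yes | Theorem 5.2 |
| Finite mixture of two or more distinct Gaussians | no | Theorem 2.5 |
| Any compactly supported $g$ | no | Theorem 2.5 |
| $\hat g=e^{-\lvert\xi\rvert^4}$ | no | Lemma 4.3 |
| $te^{-\lvert x\rvert}+(1-t)e^{-x^2/2}$ on $\mathbb R$ | iff $t\notin(0,t_*)$ | Theorem 6.1 |

*Table 1. Exactness of some stationary p.d. kernels.*
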